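# Lower bounds for SAT-sampling of sparse contingency tables by dense parity hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAT-samplers have been proposed as an alternative to Markov bases in exact conditional tests. The standard samplers with a uniformity guarantee impose dense random parity constraints on the digits of a table and let a solver list the tables that remain. We prove unconditional, nearly exponential lower bounds for this step. They hold for every solver whose reasoning can be written in resolution over parities, which includes clause learning with Gaussian elimination. For two-way tables with $n$ observations and bounded margins, and any polynomial-size encoding that treats each margin separately, certifying that a nonempty list is complete takes $\exp(n/\operatorname{polylog} n)$ steps with overwhelming probability. For $k$ disjoint copies of a fixed formula we obtain a dichotomy: certificates are short if its solution set is affine, and otherwise need $\exp(k/\operatorname{polylog} k)$ steps. The main ingredient is algebraic. In the independent-set algebra over $\mathbb F_2$ of a bounded-degree graph on $N$ vertices, $(1-\epsilon)N$ random linear forms have, with overwhelming probability, no nontrivial syzygy up to degree $N/\operatorname{polylog}N$.

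*Keywords:* Exact conditional tests; Satisfiability; Universal hashing; Resolution over parities; Semi-regular sequences

## 1. Introduction

An exact conditional test compares an observed contingency table with random tables from its *fiber*, the set of all tables with the same margins. The classical way to produce such tables is a random walk along a Markov basis [7]. Scharpfenecker and Windisch [18] propose to encode the fiber as a Boolean formula and to draw global proposals from a SAT-sampler. They consider two samplers. UniGen3 [20] is provably almost uniform, but they find it too slow even on small instances. CMSGen [11] is faster, but its bias distorts the $p$-values. Their hybrid walks are designed to limit this bias.

This leaves open whether the slowness is a defect of present-day solvers. If it were, better solvers would give almost uniform proposals on general fibers. Samplers like UniGen3 are based on hashing [2, 12]. They add random parity constraints until few solutions remain, list these solutions, and return one of them. To know that its list is complete, the solver has to refute a formula consisting of clauses and parity constraints.

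We show that these refutations are nearly exponentially long on very simple fibers. Our bounds hold in *resolution over parities* [15], with no restriction on the shape of the proof. Consequently, no choice of branching, restarts, clause learning or Gaussian elimination avoids them. They apply to uniformly random parity constraints and to encodings whose helper variables each depend on a single margin, such as the encoding of [18]. They cover sparse two-way tables, with a limited number of structural zeros per row, and uniformly random three-way tables in a sparse range of sample sizes. For two-way tables without structural zeros, in contrast, the basic-move walk induced by random transpositions mixes in $O(n\log n)$ steps [6, 19].

The hardness comes from the local moves themselves. Suppose that a solution admits $N$ linearly independent changes, each of which interferes with only a few others. Our main theorem says that, unless the number of parity constraints is nearly $N$, the solver cannot quickly rule out all compatible combinations of these changes. A sampler can use only about $\log_2|\mathcal F|$ constraints on a fiber $\mathcal F$ before nothing remains. Hence it fails once $N$ noticeably exceeds $\log_2|\mathcal F|$. The theorem is stated for arbitrary formulas, and it applies even to $\bigwedge_{i\le k}(x_i\vee y_i)$.

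Exponential running times on random formulas with parity constraints were observed experimentally in [8]. Lower bounds for resolution over parities were long confined to restricted proofs, such as tree-like [15] and regular [9] ones. Closest to our work is Braun's recent bound for unrestricted refutations of the bit pigeonhole principle [3]. From it we take the idea of multiplying a whole refutation by one low-degree polynomial found by a dimension count.

To use that idea for hashing, one needs to control the low-degree consequences of dense random equations over $\mathbb F_2$. Statements of this kind are known as *semi-regularity* [1, 14] and are analogues of Fröberg's conjecture [10]. In cryptanalysis they are commonly adopted as hypotheses, for instance for regular syndrome decoding [4]. Our main technical contribution is a proof of semi-regularity up to almost linear degree for the systems that arise here.

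Section 2 introduces encodings, hashing and the proof system. Section 3 translates moves on a fiber into changes of a satisfying assignment. Section 4 states the two main theorems, whose proofs are in the appendices. Section 5 applies them to models used as benchmarks in [18] and to stratified tables. Section 6 discusses their scope.

## 2. Fibers, hashing and parity proofs

Throughout, $\log$ is the binary logarithm. Let $A$ be a nonnegative integer matrix without zero columns, and let $\mathcal F_{A,b}$ be the set of nonnegative integer vectors $u$ with $Au=b$. The columns of $A$ are the *cells*. We call the support of a row of $A$ a *line*.

An *encoding* of $\mathcal F_{A,b}$ is a formula $F$ in conjunctive normal form whose variables include the binary digits of all cells, such that the digits of the satisfying assignments form exactly the tables of the fiber. For each table $u$ we fix a satisfying assignment $\operatorname{enc}(u)$ with the digits of $u$. The encoding is *line-wise* if each coordinate of $\operatorname{enc}(u)$ depends only on the entries of $u$ in one line.

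The encoding in [18] is line-wise. Each of its gates belongs either to the circuit for one equation or to the final conjunction, which is constant on the fiber. The same holds if the adders are replaced by totalizers or sorting networks.

A sampler for a formula $F$ works with a *sampling set* $X$ of variables. Let $\operatorname{Sol}(F)\subseteq\mathbb F_2^X$ be the set of restrictions to $X$ of satisfying assignments. The sampler chooses $m$, draws $H\in\mathbb F_2^{m\times X}$ and $c\in\mathbb F_2^m$ uniformly, and lists the *bucket*
$$\{z\in\operatorname{Sol}(F): Hz=c\}.$$
Whenever the solver finds an element $z$, it adds the *blocking clause* on $X$ that only $z$ falsifies. The list is complete when the resulting formula has been refuted.

A *linear clause* is a disjunction of affine equations over $\mathbb F_2$. The assignments that falsify it form an affine subspace, possibly empty. A refutation in resolution over parities is a sequence of linear clauses that ends with the empty clause, and in which each clause is an input or a logical consequence of two earlier clauses. Its *length* is the number of clauses. A *certificate* of a bucket is a refutation whose inputs are $F$, the equations $Hz=c$, and the blocking clauses of the elements of the bucket.

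Resolving two clauses and adding two equations are both steps of this system. Thus a solver that combines clause learning with Gaussian elimination produces a certificate of length polynomial in its running time. Variables introduced as abbreviations for parities can be substituted away.

We call $F$ *$t$-hard* if, for every $m$, the following holds with probability at least $1-e^{-t}$: the bucket is empty, or all of its certificates have length at least $e^t$. Among $Q$ such random buckets, the probability that any is nonempty and has a shorter certificate is then at most $Qe^{-t}$.

## 3. Fiber moves as flips

We say that $F$ has *$N$ flips of degree $\Delta$* if there are an assignment $a$, vectors $f_1,\dots,f_N$ over $\mathbb F_2$ indexed by the variables of $F$, and a graph $G$ on $[N]$ of maximum degree at most $\Delta$, such that

1. $a+\sum_{i\in\alpha}f_i$ satisfies $F$ for every independent set $\alpha$ of $G$, and
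2. the restrictions of $f_1,\dots,f_N$ to $X$ are linearly independent.

A *move at $u$* is an integer vector $g$ with $Ag=0$ and $u+g\ge0$. Two moves *conflict* if some line meets both of their supports.

**Lemma 3.1.** *Let $F$ be a line-wise encoding of $\mathcal F_{A,b}$. Let $g_1,\dots,g_N$ be moves at $u\in\mathcal F_{A,b}$, each in conflict with at most $\Delta$ of the others. Suppose that each of them changes a digit in $X$ that none of the others changes. Then $F$ has $N$ flips of degree $\Delta$.*

*Proof.* Let $G$ be the conflict graph, $a=\operatorname{enc}(u)$ and $f_i=\operatorname{enc}(u+g_i)+a$. Let $\alpha$ be independent. The moves in $\alpha$ have disjoint supports, so $u'=u+\sum_{i\in\alpha}g_i$ lies in the fiber. Each line meets at most one of these moves. Comparing coordinates therefore gives $\operatorname{enc}(u')=a+\sum_{i\in\alpha}f_i$. The assumption on digits gives linear independence. ∎

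## 4. Lower bounds for buckets

### 4.1. Random linear forms

For a graph $G$, its *independent-set algebra* is the graded algebra
$$M(G)=\mathbb F_2[x_v:v\in V(G)]\big/\big(x_v^2,\ x_vx_{v'}: v\in V(G),\ vv'\in E(G)\big).$$
The monomials $x^\alpha$ of the independent sets $\alpha$ form a basis. Every linear form has square zero.

Linear forms $\ell_1,\dots,\ell_m$ are *$D$-regular* if, for every $j$ and every homogeneous $h\in M(G)$ of degree less than $D$,
$$\ell_jh\in(\ell_1,\dots,\ell_{j-1})\quad\Longrightarrow\quad h\in(\ell_1,\dots,\ell_j).$$
In other words, their only syzygies up to degree $D$ are those coming from commutativity and from $\ell_j^2=0$.

Both main theorems assume that $L$ is an integer larger than a suitable absolute constant, and that
$$L^{40}\le N\le 2^L,\qquad \Delta\le L-2,\qquad m\le(1-1/L)N.\tag{4.1}$$
For bounded $\Delta$, $m\le(1-\epsilon)N$ and large $N$, one can take $L=\lceil\log N\rceil$. We have not optimized any exponent.

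**Theorem 4.1.** *Assume (4.1), and let $G$ have $N$ vertices and maximum degree at most $\Delta$. With probability at least $1-\exp(-N/(4L^{18}))$, a sequence of $m$ independent uniform linear forms in $M(G)$ is $\lfloor N/L^{19}\rfloor$-regular.*

*Proof.* See Appendix A. ∎

When $G$ is a disjoint union of cliques, this is the algebra underlying regular syndrome decoding over $\mathbb F_2$ [4].

### 4.2. Length of certificates

**Theorem 4.2.** *Assume (4.1), and let $F$ have at most $2^L$ clauses and $N$ flips of degree $\Delta$. With probability at least $1-\exp(-N/L^{19})$ over a uniform $H\in\mathbb F_2^{m\times X}$, for every $c\in\mathbb F_2^m$, every certificate of the bucket has length at least $\exp(N/L^{40})$.*

*Proof.* See Appendix B. ∎

The theorem applies to empty buckets as well. A sampler cannot escape it by increasing $m$ if there are sufficiently many flips.

**Corollary 4.3.** *Let $F$, $N$, $\Delta$ and $L$ be as in Theorem 4.2. If $\log|\operatorname{Sol}(F)|\le(1-2/L)N$, then $F$ is $N/L^{40}$-hard.*

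*Proof.* For $m\le(1-1/L)N$, apply Theorem 4.2. For larger $m$, the expected size of the bucket is at most $2^{-N/L}$, and this bounds the probability that it is nonempty. ∎

## 5. Benchmark models

We now construct flips in three families. Table 1 summarizes the results for large instances.

| Model | Main assumptions | Hardness $t$ |
|---|---|---|
| Two-way (quasi-)independence | margins at most $\kappa\le n^{1/50}$; at most $n/(8\kappa)$ structural zeros per row | $n/(\kappa\log^2n)^{40}$ |
| No-three-way interaction | $n=\mu d^2$ uniform observations; $\log d\le\mu\le d^{1/200}$ | $n/\mu^{240}$ |
| $k$ copies of a fixed stratum | solution set of the stratum not affine | $k/\log^{41}k$ |

*Table 1. Hardness of hashing. The first two rows concern line-wise encodings with at most $n^{\log n}$ clauses.*

### 5.1. Independence and quasi-independence

Here $A$ consists of the row sums, the column sums, and a unit vector for each structural zero.

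**Theorem 5.1.** *Let $n$ be sufficiently large and $\kappa\le n^{1/50}$. Let $u$ be a two-way table with $n$ observations, all row and column sums at most $\kappa$, and at most $n/(8\kappa)$ structural zeros in each row. Let $F$ be a line-wise encoding of its fiber with at most $n^{\log n}$ clauses, and let $X$ be any set of digits that determines the table within the fiber. Then $F$ is $n/(\kappa\log^2n)^{40}$-hard.*

*Proof.* Choose greedily $n'\ge n/(2\kappa)$ observations in distinct rows and distinct columns, and number them by $\mathbb Z/n'\mathbb Z$. For a pair $\{p,q\}$, let $g_{pq}$ be the basic move that subtracts one from the cells of $p$ and $q$ and adds one to the other two corners of their rectangle. These two corners are changed by no other pair.

Call the pair *admissible* if neither corner is a structural zero. At most $n'\cdot n/(8\kappa)\le n'^2/4$ pairs are inadmissible. Call an admissible pair *visible* if its move changes a digit in $X$ at one of the two corners.

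The admissible invisible pairs contain no four-cycle $p,q,p',q'$. Otherwise $u+g_{pq}+g_{p'q'}$ and $u+g_{qp'}+g_{q'p}$ would be different tables that agree on $X$. A graph on $n'$ vertices without four-cycles has $O(n'^{3/2})$ edges [17]. Hence at least $n'^2/5$ pairs are visible.

The value of $p+q$ divides the visible pairs into $n'$ matchings. Keep the $R=\lceil20\kappa\log n\rceil\le n'$ largest ones. This gives
$$N\ge Rn'/5\ge2n\log n$$
moves, each in conflict with at most $2R$ others, and Lemma 3.1 turns them into flips.

A table in the fiber is determined by assigning a nonempty column to each observation, so $\log|\operatorname{Sol}(F)|\le n\log n\le N/2$. Apply Corollary 4.3 with $L=\lceil\kappa\log^2n\rceil$. ∎

### 5.2. No-three-way interaction

Here the cells are $[d]^3$, and a line consists of the $d$ cells with two given coordinates.

**Theorem 5.2.** *Let $u$ be the table of $n=\mu d^2$ independent uniform observations in $[d]^3$, where $\log d\le\mu\le d^{1/200}$. With probability tending to one as $d\to\infty$, every line-wise encoding of its fiber with at most $n^{\log n}$ clauses, with all digits as the sampling set, is $n/\mu^{240}$-hard.*

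*Proof.* A *quadruple* is a set of four observations in cells
$$(i,j,k),\quad(i,j',k'),\quad(i',j,k'),\quad(i',j',k)$$
with $i\ne i'$, $j\ne j'$ and $k\ne k'$. It gives a basic move at $u$ that increases the other four cells of the same $2\times2\times2$ box. Four given observations form a quadruple with probability $\Theta(d^{-6})$, so the expected number of quadruples is $\Theta(d^2\mu^4)$.

By symmetry, these events are independent for two sets that share at most one observation. Two observations of a quadruple fix five of its six indices, and three fix all of them. Hence the expected number of pairs of distinct quadruples sharing at least two observations is $O(d\mu^6)$. By Chebyshev's inequality, there are $\Theta(d^2\mu^4)$ quadruples with probability tending to one.

Two disjoint quadruples have independent uniform boxes. These meet a common line with probability $O(d^{-2})$ and share a cell with probability $O(d^{-3})$. The expected number of pairs with exactly one common observation is $O(d^2\mu^7)$, and their boxes share a second cell with probability $O(d^{-1})$. In expectation there are thus $O(d^2\mu^8)$ conflicting pairs. There are $O(d\mu^8)$ pairs in which a cell increased by one move lies in the box of the other.

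Discard all quadruples in pairs of the second kind, and all those with more than $\mu^6$ conflicts. By Markov's inequality, this removes $o(d^2\mu^4)$ quadruples with probability tending to one. The remaining $N=\Theta(n\mu^3)$ moves satisfy Lemma 3.1 with $\Delta=\lfloor\mu^6\rfloor$.

The margins fix the first two coordinates of the observations, so $\log|\operatorname{Sol}(F)|\le n\log d\le N/2$. Apply Corollary 4.3 with $L=\lceil\mu^6\rceil+2$. ∎

### 5.3. Stratified tables

Conditioning on the margins within each of several strata gives a product of fibers. For identical strata we can say exactly when hashing has short certificates, whatever encoding is used for a single stratum.

**Theorem 5.3.** *Fix a satisfiable formula $F_0$ with a sampling set. Let $F$ be the conjunction of $k$ copies on disjoint variables, with the union of their sampling sets.*

1. *If $\operatorname{Sol}(F_0)$ is an affine subspace, then every bucket with $m$ equations and $Q$ elements has a certificate of length $O(k+m+Q)$, with a constant depending on $F_0$.*
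2. *Otherwise $F$ is $k/\log^{41}k$-hard for all sufficiently large $k$.*

*Proof.* In the first case, derive defining equations of $\operatorname{Sol}(F_0)$ in each copy by branching on all variables of that copy. This takes $O(k)$ steps. Now form a decision tree that queries these equations and the $m$ hash equations, stopping at the first violation. If all hold, at most $\log Q$ further parity queries identify an element of the bucket, whose blocking clause is violated. Each node of the tree is the falsifying set of a linear clause. Read from the leaves upwards, these clauses form a certificate.

In the second case, let $r$ be the dimension of the affine hull of $\operatorname{Sol}(F_0)$, so that $|\operatorname{Sol}(F_0)|<2^r$. Choose satisfying assignments $a_0,\dots,a_r$ whose restrictions to the sampling set are affinely independent. In each copy take the flips $a_0+a_1,\dots,a_0+a_r$ and join them in a clique. This gives $N=kr$ flips of degree $r-1$, and $\log|\operatorname{Sol}(F)|/N$ is a constant smaller than one. Apply Corollary 4.3 with $L=\lceil2\log k\rceil$. ∎

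For example, a $2\times2$ stratum with all margins equal to two contains three tables. No affine space over $\mathbb F_2$ has three points. Thus conditional independence in $2\times2\times k$ tables already gives hard instances.

## 6. Consequences and limitations

On the fibers above, dense hashing of the whole table cannot supply almost uniform proposals in polynomial time with any solver captured by resolution over parities. Making SAT-steps rare within a hybrid walk does not change this, because a single step is already too expensive. Theorem 5.3 also shows that decomposing a problem before hashing can be essential: each stratum can be sampled separately at constant cost.

The results leave several alternatives open. They do not cover sparse parity constraints, or samplers such as CMSGen that do not exhaust buckets. Theorems 5.1 and 5.2 do not cover helper variables that combine many lines, or hashing of a compressed representation of the table. Solvers that use cutting planes, decision diagrams or new nonlinear definitions need not produce certificates in our sense.

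Finally, the bounds are asymptotic, and their logarithmic factors are too large to predict running times for the table sizes in [18]. We do not know whether these factors can be removed. In Theorem 5.3 this would give length $2^{\Omega(k)}$, matching exhaustive search up to the constant in the exponent.

## Appendix A. Regularity of random linear forms

We measure syzygies by a single nonnegative number, the defect, and follow its expectation while the edges of $G$ are inserted. A new edge imposes a relation on two variables. Averaging over the choice of these variables bounds the increase of the defect by a small multiple of the defects of smaller graphs.

For a finite-dimensional graded space $E$ and $s>0$, put $\|E\|_s=\sum_i s^i\dim E_i$. We omit the subscript when $s$ is fixed. Let $\Gamma$ be a graph on at most $N$ vertices, with linear forms $\ell_1,\dots,\ell_m$. Define the quotient and the *defect*
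$$B(\Gamma)=M(\Gamma)/(\ell_1,\dots,\ell_m),\qquad T(\Gamma)=(1+s)^m\|B(\Gamma)\|-\|M(\Gamma)\|.$$
When vertices are deleted, their variables are set to zero in the forms.

**Lemma A.1.** *We have $0\le T(\Gamma)\le(1+s)^{2N}$. If $s\le1$ and $T(\Gamma)<s^D$, then the forms are $D$-regular.*

*Proof.* Let $E^{(j)}=M(\Gamma)/(\ell_1,\dots,\ell_j)$. Let $K^{(j)}$ be the kernel of multiplication by $\ell_j$ on $E^{(j-1)}$, modulo its image. Up to a shift by one degree, that image is isomorphic to $E^{(j)}/K^{(j)}$. Hence
$$(1+s)\|E^{(j)}\|-\|E^{(j-1)}\|=s\|K^{(j)}\|.$$
Telescoping gives $T(\Gamma)=\sum_j s(1+s)^{j-1}\|K^{(j)}\|\ge0$. If $s\le 1$, a nonzero class of degree less than $D$ in some $K^{(j)}$ contributes at least $s^D$. The upper bound follows from $\|B(\Gamma)\|\le(1+s)^N$ and $m\le N$. ∎

Write $\partial\alpha$ for the set of neighbors of a vertex set $\alpha$. For $Z\subseteq V(\Gamma)$, let $\operatorname{Ind}(Z)$ be the family of its independent subsets. For $\alpha\in\operatorname{Ind}(Z)$ put $\Gamma_\alpha=\Gamma-Z-\partial\alpha$, and define
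$$\omega_Z(\alpha)=s^{|\alpha|}(1+s)^m\|B(\Gamma_\alpha)\|,\qquad T_Z(\Gamma)=\sum_{\alpha\in\operatorname{Ind}(Z)}s^{|\alpha|}T(\Gamma_\alpha).$$
Functions on $\operatorname{Ind}(Z)$ are extended additively to subfamilies. For $\mathcal I\subseteq\operatorname{Ind}(Z)$, let $\langle\mathcal I\rangle$ be the ideal of $B(\Gamma)$ generated by the $x^\alpha$ with $\alpha\in\mathcal I$, and set
$$\delta_Z(\mathcal I)=\omega_Z(\mathcal I)-(1+s)^m\|\langle\mathcal I\rangle\|.$$

**Lemma A.2.**

1. *List $\operatorname{Ind}(Z)$ so that every set comes after its proper supersets. There is a nonnegative function $\gamma$ on $\operatorname{Ind}(Z)$, of total mass $T_Z(\Gamma)-T(\Gamma)$, such that $\delta_Z(\mathcal I)\le\gamma(\mathcal I)$ for every $\mathcal I$. Equality holds for initial segments of the list. In particular, $T(\Gamma)\le T_Z(\Gamma)$.*
2. *If $Z\subseteq Z'$ and $\mathcal I'=\{\alpha\in\operatorname{Ind}(Z'):\alpha\cap Z\in\mathcal I\}$, then $\delta_Z(\mathcal I)\le\delta_{Z'}(\mathcal I')$.*

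*Proof.* The ideals of the initial segments form a filtration of $B(\Gamma)$. Let $Q_\alpha$ be the successive quotient that belongs to $\alpha$. It is generated by $x^\alpha$. It is annihilated by $x_v$ for every $v\in Z\cup\partial\alpha$, since $x_vx^\alpha$ is either zero or the monomial of an earlier set. Thus $Q_\alpha$ is a quotient of $B(\Gamma_\alpha)$, shifted by $|\alpha|$ degrees, and
$$\gamma(\alpha)=\omega_Z(\alpha)-(1+s)^m\|Q_\alpha\|\ge0.$$
The total mass follows from
$$\sum_\alpha\|Q_\alpha\|=\|B(\Gamma)\|,\qquad\sum_\alpha s^{|\alpha|}\|M(\Gamma_\alpha)\|=\|M(\Gamma)\|.$$
In the filtration induced on $\langle\mathcal I\rangle$, the quotient at each $\alpha\in\mathcal I$ is all of $Q_\alpha$. Hence $\|\langle\mathcal I\rangle\|\ge\sum_{\alpha\in\mathcal I}\|Q_\alpha\|$, with equality for initial segments. This proves the first part.

It also shows that $(1+s)^m\|B(\Gamma)\|\le\omega_Z(\operatorname{Ind}(Z))$. Apply this inequality to the graph $\Gamma_\alpha$ and the set $Z'\cap V(\Gamma_\alpha)$ to obtain
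$$\omega_Z(\alpha)\le\sum_{\alpha'\in\operatorname{Ind}(Z'):\ \alpha'\cap Z=\alpha}\omega_{Z'}(\alpha').$$
Since $\langle\mathcal I\rangle=\langle\mathcal I'\rangle$, the second part follows. ∎

For the rest of this appendix, assume (4.1) and fix
$$s=L^{-19},\qquad\eta=L^{-15},\qquad\theta=L^{-11},\qquad K=\lfloor N/L^3\rfloor.$$
Let $\sigma_i=2^{i-1}L^{14}$, and let $r$ be the largest index with $\sigma_r\le K$. Then $1\le r\le L$ and $\sigma_r>K/2$.

The next lemma is the central estimate. Its coefficient $4\theta^2$ is quadratic in $\theta$ because every new relation involves two different members of an exchangeable family.

**Lemma A.3.** *Fix $\Gamma$ and its linear forms. Let $(Z_i,y_i,A_i)$, $1\le i\le\sigma_r$, be an exchangeable random sequence in which the $Z_i$ are disjoint vertex sets of size at most $L$, $y_i\in Z_i$, and $A_i\subseteq Z_i$. Put $Z(i)=Z_1\cup\dots\cup Z_{\sigma_i}$. Let $\Gamma^+$ be obtained by joining $y_1$ to all vertices of $A_2$. Then*
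$$\mathbb E\,T(\Gamma^+)\le T(\Gamma)+4\theta^2\,\mathbb E\,T_{Z(1)}(\Gamma)+\sum_{i=1}^{r-1}e^{-\sigma_i/(5L^{13})}\,\mathbb E\,T_{Z(i+1)}(\Gamma)+(1+s)^{2N}e^{-\theta K/2}.$$

*Proof.* Let $Z(0)=Z_1\cup Z_2$. Let $\mathcal I_0\subseteq\operatorname{Ind}(Z(0))$ consist of the sets that contain $y_1$ and meet $A_2$. For $1\le i\le r$, put $\theta_i=(2-i/L)\theta$, which lies in $[\theta,2\theta]$. Let $\mathcal I_i\subseteq\operatorname{Ind}(Z(i))$ consist of the sets that meet at least $\theta_i\sigma_i$ of $Z_1,\dots,Z_{\sigma_i}$. Write $\delta_i=\delta_{Z(i)}(\mathcal I_i)$.

We have $B(\Gamma^+)=B(\Gamma)/\langle\mathcal I_0\rangle$. Moreover, since defects are nonnegative,
$$\|M(\Gamma)\|-\|M(\Gamma^+)\|=\sum_{\alpha\in\mathcal I_0}s^{|\alpha|}\|M(\Gamma_\alpha)\|\le\omega_{Z(0)}(\mathcal I_0).$$
It follows that
$$T(\Gamma^+)\le T(\Gamma)+\delta_0.\tag{A.1}$$

Now fix $0\le i<r$, and condition on the unordered collection of the first $\sigma_{i+1}$ triples. Their order is uniform. List $\operatorname{Ind}(Z(i+1))$ by decreasing number of sets $Z_j$ met, then by decreasing size, and then by a fixed order on vertex sets. This list, and hence the function $\gamma$ of Lemma A.2, does not depend on the order of the triples.

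The family $\mathcal I_{i+1}$ is an initial segment, so $\gamma(\mathcal I_{i+1})=\delta_{i+1}$. The two parts of Lemma A.2 give
$$\delta_i\le\delta_{i+1}+\sum_{\alpha\notin\mathcal I_{i+1}}\gamma(\alpha)\,\mathbf 1\{\alpha\cap Z(i)\in\mathcal I_i\}.\tag{A.2}$$

A set $\alpha\notin\mathcal I_{i+1}$ meets less than a fraction $\theta_{i+1}$ of the $\sigma_{i+1}$ sets. For $i=0$, the event in (A.2) requires it to meet both $Z_1$ and $Z_2$. This has probability at most $\theta_1^2\le4\theta^2$.

For $i\ge1$, the number of sets met among the first $\sigma_i$ is hypergeometric, with mean $\nu\le\theta_{i+1}\sigma_i\le2\theta\sigma_i$. The event requires this number to exceed its mean by at least $h=\theta\sigma_i/L$. By the Chernoff bound for hypergeometric variables [16, Theorems 2.1 and 2.10], its probability is at most
$$\exp\Big(-\frac{h^2}{2(\nu+h/3)}\Big)\le\exp\Big(-\frac{\theta\sigma_i}{5L^2}\Big)=e^{-\sigma_i/(5L^{13})}.$$
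In both cases, the total mass of $\gamma$ is at most $T_{Z(i+1)}(\Gamma)$.

It remains to bound $\delta_r$. Put $p=\lceil\theta\sigma_r\rceil$. We have $\omega_{Z(r)}(\alpha)\le s^{|\alpha|}(1+s)^{2N-|Z(r)|}$, and each member of $\mathcal I_r$ contains vertices from $p$ different sets $Z_j$. Therefore
$$\delta_r\le(1+s)^{2N}\binom{\sigma_r}{p}(Ls)^p\le(1+s)^{2N}(eLs/\theta)^p\le(1+s)^{2N}e^{-\theta K/2}.$$
Take expectations in (A.1) and (A.2), and sum over $i$. ∎

*Proof of Theorem 4.1.* From now on the forms are independent and uniform. Their restrictions to any vertex set are again independent and uniform. In particular, the expected defect of a graph depends only on its isomorphism type.

Choose an independent set $Y$ of $G$ with $|Y|=2K\le N/(\Delta+1)$. Put $G'=G-\partial Y$, so that the vertices of $Y$ are isolated in $G'$. Color $G'$ greedily with colors $1,\dots,L^2$, so that distinct vertices at distance at most two get different colors. Let $G^c$ be the spanning subgraph of $G'$ whose edges have both endpoints of color at most $c$.

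Call a random graph $\Gamma$ on $V(G')$, independent of the forms, *$C$-good* if
$$\mathbb E\,T(\Gamma-U)\le Ce^{\eta|U|}\qquad\text{for every fixed }U\subseteq V(G').\tag{A.3}$$
Put $C_0=(1+s)^{2N}e^{-\eta K}$. For $C\ge C_0$, Lemma A.1 gives (A.3) whenever $|U|\ge K$. We therefore only consider $|U|<K$.

*The edgeless graph.* The graph $G^0-U$ has at least $N-2KL\ge m+N/(2L)$ vertices. Its forms are linearly independent except with probability at most $2^{-N/(2L)}\le e^{-\eta K}$. In characteristic two, a linear change of variables preserves the ideal generated by the squares. Independent forms can thus be taken as variables, and then the defect is zero. Hence $G^0$ is $C_0$-good.

*Adding one color.* Suppose that $G^{c-1}$ is $C$-good with $C\ge C_0$. Start from this graph and repeat the following step. Pick a uniform vertex $v$ of $G$. If it is a vertex of $G'$ of color $c$, insert all edges of $G'$ from $v$ to vertices of smaller color. We claim that one step turns a $C'$-good graph $\Gamma$ of this process, with $C'\ge C_0$, into a $(1+32\theta^2)C'$-good graph.

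Fix $U$. Independently of $\Gamma$ and of the forms, sample $v_1,\dots,v_{\sigma_r}$ from $V(G)$ without replacement. Independently again, sample $y_1,\dots,y_{\sigma_r}$ from $Y\setminus U$ without replacement. Call $v_i$ *relevant* if it has color $c$ and lies outside $Y\cup U$.

- If $v_i$ is relevant, let $Z_i$ consist of $y_i$, $v_i$ and the neighbors of $v_i$ in $G'-U$. Otherwise let $Z_i=\{y_i\}$.
- If $v_i$ is relevant and has not yet been picked, let $A_i$ be its set of neighbors of smaller color in $G'-U$. Otherwise let $A_i=\emptyset$.

The sets $Z_i$ are disjoint by the choice of the coloring, and they have size at most $\Delta+2\le L$. Thus Lemma A.3 applies to $\Gamma-U$, conditionally on $\Gamma$ and the forms.

Use $v_2$ as the next pick. If $A_2$ is empty, the step does not change $\Gamma-U$. Otherwise both $v_2$ and $y_1$ are isolated in $\Gamma-U$, so joining $v_2$ to $A_2$ and joining $y_1$ to $A_2$ give isomorphic graphs. The expected defect after the step is consequently $\mathbb E\,T((\Gamma-U)^+)$.

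To bound the terms of Lemma A.3, fix all $v_j$ and $y_j$. This fixes $Z(i)$ without affecting the law of $\Gamma$. An edge of $G'-U$ that leaves $Z(i)$ has its endpoints at distances one and two from some relevant $v_j$. Neither endpoint has color $c$, so the edge belongs to $\Gamma$ exactly when it belongs to $G^{c-1}$.

For each $\alpha\subseteq Z(i)$, the deleted set $U\cup Z(i)\cup\partial\alpha$ therefore does not depend on $\Gamma$. Its size is at most $|U|+L\sigma_i+L|\alpha|$. Apply (A.3) to this set, and sum over all $\alpha\subseteq Z(i)$, whether independent or not. Since $se^{\eta L}\le2s\le\eta$, we obtain
$$\mathbb E\,T_{Z(i)}(\Gamma-U)\le C'e^{\eta|U|+\eta L\sigma_i}(1+se^{\eta L})^{L\sigma_i}\le C'e^{\eta|U|}e^{2\sigma_i/L^{14}}.$$
By Lemma A.3, the step multiplies the bound $C'e^{\eta|U|}$ by at most
$$1+4e^2\theta^2+\sum_{i=1}^{r-1}\exp\Big(-\frac{\sigma_i}{5L^{13}}+\frac{4\sigma_i}{L^{14}}\Big)+e^{(\eta-\theta/2)K}.$$
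The sum is at most $Le^{-L/10}\le\theta^2$, and the last term is also at most $\theta^2$. As $4e^2<30$, the claim follows.

After $NL$ steps, the graph equals $G^c$ with probability at least $1-Ne^{-L}\ge1/2$. Since defects are nonnegative, $G^c$ is $2(1+32\theta^2)^{NL}C$-good.

*Conclusion.* After all colors have been added, $G'$ is $C_1$-good with
$$C_1=2^{L^2}(1+32\theta^2)^{NL^3}C_0.$$
Apply Lemma A.2 to $G$ and $Z=\partial Y$, and then (A.3) to $G'$. This yields
$$\mathbb E\,T(G)\le(1+2s)^NC_1\le\exp\Big(L^2+\frac{36N}{L^{19}}-\eta K\Big)\le\exp\Big(-\frac{N}{2L^{18}}\Big).$$
For $D=\lfloor N/L^{19}\rfloor$, Markov's inequality gives
$$\Pr\big(T(G)\ge s^D\big)\le\exp\Big(-\frac{N}{2L^{18}}+19D\ln L\Big)\le\exp\Big(-\frac{N}{4L^{18}}\Big).$$
The theorem follows from Lemma A.1. ∎

## Appendix B. From regularity to long certificates

Let $G$ be a graph on $[N]$, and identify its independent sets with points of $\mathbb F_2^N$. Let $\ell_1,\dots,\ell_m$ be $D$-regular, with $D\ge1$. In particular, they are linearly independent. For arbitrary constants $c_j$, put $\lambda_j=\ell_j+c_j$. The set
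$$\mathcal L=\{x\in\mathbb F_2^N:\lambda_1(x)=\dots=\lambda_m(x)=0\}$$
is an affine space of dimension $N-m$.

Let $P_e$ be the space of functions on $\mathcal L$ given by polynomials of degree at most $e$. Let $I_e\subseteq P_e$ consist of the restrictions of those polynomials of degree at most $e$ that vanish on all independent sets. Write $b_i$ for the dimension of the degree-$i$ part of $B(G)$. The following is the usual passage from semi-regularity to the absence of degree falls.

**Lemma B.1.** *For $e\le D$ we have $I_D\cap P_e=I_e$ and $\dim P_e/I_e=b_0+\dots+b_e$. In particular, if $f\in I_D\cap P_e$ and $h\in P_{D-e}$, then $fh\in I_D$.*

*Proof.* Let $R_e$ be the space of functions of degree at most $e$ on the independent sets, with $R_e=0$ for $e<0$. The independent monomials of degree at most $e$ form a basis, and the associated graded algebra is $M(G)$. Put $J_e^{(j)}=\sum_{i\le j}\lambda_iR_{e-1}$.

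A function of degree at most $e$ on $\mathbb F_2^N$ vanishes on $\mathcal L$ exactly when it is a combination of the $\lambda_i$ with coefficients of degree at most $e-1$. This follows by an affine change of coordinates. Hence there are natural isomorphisms $P_e/I_e\cong R_e/J_e^{(m)}$.

We show by induction on $j$ that
$$J_e^{(j)}\cap R_{e-1}=J_{e-1}^{(j)}\qquad(1\le e\le D).$$
The case $j=0$ is trivial. Suppose that $f=\sum_{i\le j}\lambda_ig_i$ lies in $R_{e-1}$, with all $g_i\in R_{e-1}$. Its part of degree $e$ vanishes. Regularity, applied to the part of $g_j$ of degree $e-1$, gives
$$g_j=(\lambda_j+1)h_j+\sum_{i<j}\lambda_ih_i+g',\qquad h_1,\dots,h_j,g'\in R_{e-2}.$$
Since $\lambda_j(\lambda_j+1)=0$, the function $f-\lambda_jg'$ lies in $J_e^{(j-1)}\cap R_{e-1}$. By induction it lies in $J_{e-1}^{(j-1)}$, and so $f\in J_{e-1}^{(j)}$.

Thus each map $P_{e-1}/I_{e-1}\to P_e/I_e$ is injective. Its cokernel is the degree-$e$ part of $B(G)$. This proves the first two assertions. The last follows from $I_eP_{D-e}\subseteq I_D$. ∎

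In particular, $1\notin I_D$. Hence the equations $\lambda_j=0$, together with $x_vx_{v'}=0$ for the edges of $G$, have no refutation of degree at most $D$ in the polynomial calculus [5] over $\mathbb F_2$. We now pass from degree to length, using the multiplier idea of [3].

*Proof of Theorem 4.2.* Let $G$ be the graph of the flips, and put $\varphi(x)=a+\sum_ix_if_i$. Substituting $\varphi$ into the hash equations gives equations $\lambda_j(x)=0$. Their linear parts are independent and uniform, because the $f_i$ are linearly independent on $X$. Set
$$D=\lfloor N/L^{19}\rfloor,\qquad w=\lfloor(D-1)/2\rfloor\ge N/(3L^{19}).$$

For a linear clause $C$, let $\widehat W_C$ be the set of $x\in\mathbb F_2^N$ for which $\varphi(x)$ falsifies $C$, and let $W_C=\widehat W_C\cap\mathcal L$. Call $C$ *narrow* if $W_C$ is nonempty and has codimension at most $w$ in $\mathcal L$. Otherwise call it *wide*.

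*The event for $H$.* We require that the linear parts of the $\lambda_j$ be $D$-regular. In addition, for each clause $C$ of $F$ for which $\widehat W_C$ is nonempty and has codimension greater than $w$, fix $w+1$ independent linear forms that are constant on $\widehat W_C$. We require that they remain independent modulo the linear parts of the $\lambda_j$.

For one clause, this second requirement fails with probability at most $2^{w+1+m-N}\le2^{-N/(2L)}$. By Theorem 4.1, all requirements hold except with probability at most
$$\exp\big(-N/(4L^{18})\big)+2^{L-N/(2L)}\le\exp(-N/L^{19}).$$
They do not involve $c$. Fix such an $H$, an arbitrary $c$, and a certificate of length $S$.

*The inputs.* Every input clause $C$ is wide or satisfies $\mathbf 1_{W_C}\in I_w$. For a hash equation, $W_C$ is empty. For a blocking clause, $W_C$ has at most one point, and $N-m>w$. For a narrow clause of $F$, our choice of $H$ ensures that $\widehat W_C$ has codimension at most $w$. Its indicator then has degree at most $w$, and it vanishes on all independent sets by the definition of flips.

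*The multiplier.* We claim that, for every $0\le e\le w$,
$$b_0+\dots+b_e\le S\sum_{i\le e}\binom{N-m-w}{i}.\tag{B.1}$$
Suppose that this fails for some $e$. For a wide clause $C$, vanishing on $W_C$ imposes at most $\sum_{i\le e}\binom{N-m-w}{i}$ linear conditions on $P_e$. By Lemma B.1, there is therefore an $f\in P_e\setminus I_e$ that vanishes on $W_C$ for all wide clauses of the certificate.

We prove by induction along the certificate that $f\mathbf 1_{W_C}\in I_D$ for every clause $C$. For wide clauses this function is zero. For narrow inputs it lies in $P_eI_w\subseteq I_D$.

Let $C$ be a narrow consequence of $C_1$ and $C_2$, so that $W_C\subseteq W_{C_1}\cup W_{C_2}$. Over $\mathbb F_2$, two proper affine subspaces cover an affine space only if they are complementary hyperplanes. Thus $W_C$ is a disjoint union of one or two affine spaces $W$, each of codimension at most $w+1$ in $\mathcal L$ and each contained in some $W_{C_i}$.

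If $C_i$ is wide, then $f\mathbf 1_W=0$. If $C_i$ is narrow and $W_{C_i}$ has codimension $q$, then $f\mathbf 1_{W_{C_i}}\in I_D\cap P_{e+q}$. Moreover, $\mathbf 1_W=h\mathbf 1_{W_{C_i}}$ for some $h\in P_{w+1-q}$. Since $e+w+1\le D$, Lemma B.1 gives $f\mathbf 1_W\in I_D$. Adding the pieces completes the induction.

For the final, empty clause we have $W_C=\mathcal L$. Hence $f\in I_D\cap P_e=I_e$, a contradiction. This proves (B.1).

*Counting dimensions.* Put $z=w/(4LN)$. For $j>w$, the bound $b_i\le\binom Ni$ gives
$$z^j(b_0+\dots+b_j)\le(3Nz/w)^j\le2^{-j}.$$
Sum $(1-z)z^j(b_0+\dots+b_j)$ over all $j\ge0$, using (B.1) for $j\le w$. We obtain
$$\|B(G)\|_z\le S(1+z)^{N-m-w}+1\le(S+1)(1+z)^{N-m-w}.\tag{B.2}$$

For a bound in the other direction, select each vertex independently with probability $z/(1+z)$. The selected set is independent with probability $\|M(G)\|_z/(1+z)^N$. Decreasing events are positively correlated under a product measure [13], so this probability is at least $(1-z^2)^{|E(G)|}\ge e^{-LNz^2}$. By nonnegativity of the defect, used with $s=z$,
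$$\|B(G)\|_z\ge(1+z)^{-m}\|M(G)\|_z\ge(1+z)^{N-m}e^{-LNz^2}.$$
Together with (B.2), this gives
$$S+1\ge\exp\Big(\frac{wz}{2}-LNz^2\Big)=\exp\Big(\frac{w^2}{16LN}\Big)\ge\exp\Big(\frac{N}{144L^{39}}\Big).$$
Since $L$ is large and $N\ge L^{40}$, it follows that $S\ge\exp(N/L^{40})$. ∎
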